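# Semifield Scale-Spaces: A Classification on Homogeneous Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** PDE-based neural networks are built from solvers of evolution equations. Bellaard, Sakata, Smets and Duits derived the admissible equations on the plane from axioms, assuming a one-dimensional metric semifield, a continuous integral kernel and a semifield Fourier transform.

We remove these three assumptions and replace the plane by an arbitrary homogeneous space. Over any connected, locally compact semifield, an equivariant scale-space is linear or tropical after a change of grey values. Our main result is that the tropical scale-spaces correspond bijectively to invariant convex Hamiltonians, and that their kernels are least actions. No scaling axiom or isotropy is needed.

On $\mathbb R^n$ we obtain the complete list of isotropic, scale-equivariant scale-spaces, with the exact range of the scaling power and without assuming continuity in time.

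## 1 Introduction

A PDE-based group equivariant network (PDE-G-CNN) [2] processes feature maps on a homogeneous space $M$ of a Lie group $G$. Its layers solve equations such as

$$
\partial_t f=v\cdot\nabla f,\qquad \partial_t f=-(-\Delta)^{\alpha/2}f,\qquad \partial_t f=\pm\tfrac1\alpha\|\nabla f\|^\alpha ,
$$

which describe convection, diffusion, and dilation or erosion. Each solver is equivariant, and each is linear over a suitable semifield.

Bellaard, Sakata, Smets and Duits [1] asked which equations are forced by these properties. For $M=\mathbb R^2$ they showed that a semifield determines the kernel up to a scaling power and a unit of time. Their argument uses commuting translations, rotations about a point, and spatial scalings. It therefore does not apply to the space $\mathbb M_2=\mathbb R^2\times S^1$ of positions and orientations, on which PDE-G-CNNs are usually built. They also leave open whether every semifield scale-space comes from a PDE.

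In this article we treat all homogeneous spaces, by recovering the equation from the behaviour of the kernel along one-parameter subgroups.

### 1.1 Contributions

Theorem 1 is the main contribution. It shows that a semifield scale-space on a homogeneous space is either isomorphic to an ordinary linear one, or to the Lax–Oleinik semigroup of

$$
\partial_t f+H(df)=0
$$

for an invariant convex Hamiltonian $H$. Over the tropical min semifield, every such $H$ occurs exactly once. The stabilizer need not be compact, and $H$ need not be smooth, coercive or homogeneous. The kernel, the locality of the evolution and the convexity of $H$ are all conclusions.

Theorem 2 sharpens [1, Theorem 1] on its own ground. It holds in every dimension and for every connected, locally compact semifield. It assumes no metric, integral, kernel, Fourier transform or continuity in time, and its conditions are both necessary and sufficient.

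Corollary 1 derives the distance kernels of PDE-G-CNNs from axioms on curved spaces. Corollary 2 finds the exact scaling power at which the uniqueness in [1] fails for tropical scale-spaces on the Heisenberg group.

### 1.2 Short Outline

Section 2 reviews earlier work. Section 3 determines the semifields, and Section 4 states the axioms. Section 5 proves the classification. Section 6 discusses network design, and Section 7 concludes. Two auxiliary facts are proved in the appendices.

## 2 Background

### 2.1 Semifield Scale-Spaces on the Plane

The scale-spaces of [1] are semigroups $\Phi_t$ acting on signals $\mathbb R^2\to R$, where $R$ is a one-dimensional metric semifield. They are $R$-linear, continuous in time, and equivariant under Euclidean motions and scalings. Each $\Phi_t$ is also assumed to have a continuous kernel in the domain of an injective semifield Fourier transform. The conclusion is that, up to a scaling of time,

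$$
\hat k_t(\omega)=\exp_R(\|\omega\|^\alpha t),
$$

where $\exp_R$ is a one-parameter multiplicative subgroup of $R$. In the tropical min case, the Fourier hypothesis requires the kernel to be finite, even, convex and superlinear. In particular, it excludes erosion by flat discs.

### 2.2 Related Work

**Linear Scale-Spaces.** Fractional diffusions were derived axiomatically in [3, 4]. Hunt [5] classified invariant Markov semigroups on Lie groups and on their quotients by compact subgroups. Theorem 1 is a tropical counterpart of his theorem.

**Morphological Scale-Spaces.** For the Euclidean theory see [6, 7], and for the derivation of PDEs from regularity and locality axioms see [8]. Tropical kernel theorems and Bellman semigroups belong to idempotent analysis [9, 10]; see also [11, 12]. Our Lemma 2 is an equivariant form of the kernel theorem in [9]. Hopf–Lax formulas for given Hamiltonians on groups and manifolds appear in [2, 13, 14]. Our concern is the converse problem of producing the Hamiltonian.

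**Semigroups of Sets.** The closest precedents for Theorem 1 that we know are geometric. Rådström [15] described one-parameter semigroups of compact subsets of a Lie group by convex subsets of its Lie algebra. This corresponds to kernels with values in $\{0,\infty\}$. Berestovskii [16] showed that invariant length metrics on homogeneous manifolds are sub-Finsler. We borrow their idea of extracting a convex object in the Lie algebra. For general kernels the velocities are unbounded and no metric is given, which Lemmas 4–6 address.

**Topological Semifields.** Pontryagin [17] classified connected, locally compact fields. Additions on the half-line were determined by Bohnenblust [18] and Pearson [19], and locally compact groups with an adjoined zero were studied by Hofmann [20]. Section 3 combines ideas from this classical theory. We include a proof because we know no reference for the precise statement needed.

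## 3 Semifield Theory

In this section we show that only four semifields have to be considered.

**Definition 1 (Admissible Semifield).** A *semifield* is a commutative semiring $(R,\oplus,\otimes)$ with an absorbing zero $0\ne1$, in which every nonzero element has a multiplicative inverse. It is *admissible* if it carries a connected, locally compact Hausdorff topology for which both operations are jointly continuous.

Every one-dimensional metric semifield of [1] is admissible. Its operations are continuous and it is locally an interval. The component of $0$ thus contains a nonzero element and is stable under multiplication, so it is all of $R$.

Examples are $\mathbb C$, $\mathbb R$, $\mathbb R_{\ge0}$ and the tropical semifield $T=(\mathbb R\cup\{\infty\},\min,+)$. For the rest of this section we write $ab$ for $a\otimes b$. We use the standard fact that a nonempty compact Hausdorff topological semigroup contains an idempotent.

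**Lemma 1 (Modulus).** *An admissible semifield has a continuous, proper, multiplicative surjection $|\cdot|:R\to[0,\infty)$ that vanishes only at $0$.*

*Proof.* Let $V$ be a compact neighbourhood of $0$, and put $B=\{b:bV\subseteq V\}$. This closed set contains $1$ and is stable under products. It is compact because it lies in $v^{-1}V$ for any nonzero $v\in V$. By the tube lemma it is a neighbourhood of $0$.

The tube lemma also shows that $xB$ lies in any prescribed neighbourhood of $0$ when $x$ is close enough to $0$. Choose $\varepsilon\in B\setminus\{0\}$ with $1\notin\varepsilon B$. The cluster points of $(\varepsilon^m)_{m\ge1}$ form a compact semigroup in $\varepsilon B$, whose idempotent must be $0$. Hence the decreasing sets $\varepsilon^mB$ form a neighbourhood base at $0$.

For $x\ne0$ there is therefore a largest integer $m(x)$ with $x\in\varepsilon^{m(x)}B$. Then $x\in\varepsilon^{m(x)}C$, where $C=B\setminus\varepsilon\operatorname{int}B$ is a compact subset of $R^\times=R\setminus\{0\}$.

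A locally compact Hausdorff group with continuous multiplication has continuous inversion [21]. Thus $R^\times$ is a compactly generated, locally compact abelian group, and so a product of $\mathbb R^i$, $\mathbb Z^j$ and a compact group [22, Theorem 9.8]. Since $\varepsilon^m\to0$, the element $\varepsilon$ is not in the compact factor. There is consequently a continuous homomorphism $|\cdot|:R^\times\to\mathbb R_{>0}$ with $|\varepsilon|=1/2$.

By compactness of $C$, the ratio $|x|/2^{-m(x)}$ lies between two positive constants. Setting $|0|=0$ gives a continuous proper map, which is onto by connectedness. ∎

**Proposition 1 (Four Semifields).** *Every admissible semifield is topologically isomorphic to $\mathbb C$, $\mathbb R$, $\mathbb R_{\ge0}$ or $T$.*

*Proof.* If $a\oplus b=0$ for some $a\neq0$, then $1$ has an additive inverse. In this case $R$ is a connected, locally compact topological field, hence $\mathbb R$ or $\mathbb C$ [17].

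Assume otherwise. Compactness of $\{(a,b):\max(|a|,|b|)=1\}$ and homogeneity give $c>0$ with $|a\oplus b|\ge c\max(|a|,|b|)$. As $a^m$ is a summand of $(a\oplus b)^m$, we get $|a\oplus b|^m\ge c|a|^m$ for all $m$. Therefore

$$
|a\oplus b|\ge\max(|a|,|b|).\tag{1}
$$

We claim that $|u|=1$ implies $u=1$. Put $s_m=1\oplus u\oplus\dots\oplus u^{m-1}$. The numbers $|s_m|$ are nondecreasing, and

$$
u\oplus s_m^{-1}=1\oplus u^ms_m^{-1}.
$$

If $|s_m|\to\infty$, the claim follows on taking limits.

If they are bounded, let $A$ be the compact group generated by $u$, and let $S$ be the closure of the set of nonempty finite sums of elements of $A$. Each element of $A$ is a cluster point of the positive powers of $u$. Each of these sums is thus a limit of sums of *distinct* positive powers. By (1), the modulus on $S$ lies in $[1,\sup_m|s_m|]$. So $S$ is a compact additive semigroup with $0\notin S$ and $uS=S$.

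An additive idempotent in $S$ gives $1\oplus1=1$. The closed sets $\{z\in S:x\oplus z=z\}$, for $x\in S$, then have the finite intersection property. They have a common point $z$, which is unique by commutativity. Since $uz$ is also a common point, $u=1$.

The modulus is now a proper continuous bijection, so we may identify $R$ with $[0,\infty)$ under ordinary multiplication. We finish as in [18]. By (1) and the intermediate value theorem, any $b'\ge b$ has the form $b\oplus d$. Hence $\oplus$ is monotone.

The $m$-fold sum $1\oplus\dots\oplus1$ is nondecreasing and completely multiplicative in $m$, so it equals $m^q$ for some $q\ge0$. If $q=0$, monotonicity gives $\oplus=\max$, and $-\ln$ is an isomorphism onto $T$. If $q>0$, then

$$
(i/m)^q\oplus(j/m)^q=((i+j)/m)^q
$$

for all positive integers $i,j,m$. By continuity, $x\mapsto x^q$ is an isomorphism $\mathbb R_{\ge0}\to R$. ∎

## 4 Semifield Scale-space

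Let a second countable Lie group $G$ act smoothly and transitively on a manifold $M$ of positive dimension. Fix $o\in M$, with stabilizer $K$. Choose an inner product on the Lie algebra $\mathfrak g$ and a linear splitting $\mathfrak g=\mathfrak k\oplus\mathfrak m$. We identify $\mathfrak m\cong\mathfrak g/\mathfrak k\cong T_oM$. Fix $r>0$ such that $X\mapsto\exp(X)o$ is a chart on $\{X\in\mathfrak m:|X|<3r\}$.

### 4.1 Axioms

Let $\mathcal C$ be the space of continuous signals $M\to R$ that tend to the semifield zero at infinity. We give it the compact-open topology of maps on the one-point compactification of $M$. For $\mathbb C$, $\mathbb R$ and $\mathbb R_{\ge0}$ this is uniform convergence. For $T$ it is uniform convergence of $e^{-f}$.

**Definition 2 (Semifield Scale-space).** A *scale-space* over an admissible semifield $R$ is a family of maps $\Phi_t:\mathcal C\to\mathcal C$, $t\ge0$, with the following properties.

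1. **Linearity:** each $\Phi_t$ is continuous and $R$-linear.
2. **Semigroup:** $\Phi_s\Phi_t=\Phi_{s+t}$ and $\Phi_0=\mathrm{id}$.
3. **Equivariance:** $\Phi_t$ commutes with all $\mathcal T_g$, where $(\mathcal T_gf)(x)=f(g^{-1}x)$.
4. **Strong Continuity:** $\Phi_tf\to f$ as $t\downarrow0$, for every $f\in\mathcal C$.

On $\mathbb R^n$, with $(\mathcal S_sf)(x)=f(x/s)$, we also consider an optional axiom.

5. **Scaling with power $\alpha>0$:** $\Phi_{s^\alpha t}\,\mathcal S_s=\mathcal S_s\Phi_t$ for all $s,t>0$.

### 4.2 Examples

Call a function $M\to T$ *inf-compact* if its sublevel sets at all real levels are compact. The tropical space $\mathcal C$ consists of the continuous inf-compact functions. For a $K$-invariant function $k$, write

$$
(k\boxminus f)(x)=\inf_{g\in G}\big[k(g^{-1}x)+f(go)\big].
$$

The expression in brackets depends on $g$ only through $go$.

**Definition 3 (Lax–Oleinik Scale-space).** A *Hamiltonian* is a $K$-invariant convex function $H:T_o^*M\to\mathbb R$. Its *Lagrangian* is

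$$
\ell(v)=H^*(v)=\sup_p\big[\langle p,v\rangle-H(p)\big]\in\mathbb R\cup\{\infty\}.
$$

Extend $H$ and $\ell$ to $T^*M$ and $TM$ by $G$-invariance. For $t>0$ define

$$
A_t^H(x)=\inf\Big\{\int_0^t\ell(\dot\gamma)\,ds:\ \gamma\text{ absolutely continuous},\ \gamma(0)=o,\ \gamma(t)=x\Big\}.
$$

We put $\Phi_t^Hf=A_t^H\boxminus f$ and $\Phi_0^H=\mathrm{id}$.

Linear Hamiltonians give convection, and $H=\|p\|^\alpha/\alpha$ gives erosion. Every Lagrangian is superlinear:

$$
\ell(v)\ge a|v|-\max_{|p|\le a}H(p)\qquad(v\in\mathfrak m,\ a>0).\tag{2}
$$

We describe curves by controls. For $u\in L^1([0,t],\mathfrak g)$, let $g_u$ solve $g^{-1}\dot g=u$ with $g(0)=e$, and put $E(u)=g_u(t)$. The curve $g_uo$ has action $\int\ell(u)$. Appendix A proves the two facts we need:

- **(C1)** If $u_j\rightharpoonup u$ weakly in $L^1$, then $E(u_j)\to E(u)$.
- **(C2)** Every absolutely continuous curve starting at $o$ has the form $g_uo$. If its action is finite, $u$ can be chosen with values in $\mathfrak m$.

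### 4.3 Isomorphic Scale-spaces

A topological isomorphism of semifields acts pointwise on signals, and conjugation by it preserves each axiom. As in [1], we call scale-spaces related in this way *isomorphic*. By Proposition 1 it suffices to study four semifields.

## 5 Consequences

We first take $R=T$. We construct the kernel, extract a Lagrangian from it, and show that the Lagrangian determines the kernel. Scaling is treated last.

### 5.1 From Operators to Kernels

**Lemma 2 (Reduced Kernel).** *The continuous, $T$-linear, equivariant maps $\mathcal C\to\mathcal C$ are exactly the maps $f\mapsto k\boxminus f$ with $k$ inf-compact and $K$-invariant. The kernel $k$ is unique. Composition of maps corresponds to $\boxminus$ of their kernels.*

*Proof.* Given such a map $\Phi$, define

$$
\kappa(x,y)=\sup\{\Phi\theta(x):\theta\in\mathcal C,\ \theta(y)=0\}.
$$

This function is $G$-invariant. Thus $k=\kappa(\cdot,o)$ is $K$-invariant and $\kappa(x,go)=k(g^{-1}x)$. As a supremum of inf-compact functions, $k$ is inf-compact. Since $\Phi$ commutes with adding constants, $\Phi f\le k\boxminus f$.

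For the reverse inequality, first let $S=\overline{\{f<\infty\}}$ be compact, and take a real $a<(k\boxminus f)(x)$. For each $y\in S$, choose a real $b<f(y)$ with $\kappa(x,y)+b>a$. There is then $\theta_y\in\mathcal C$ with $\theta_y(y)=b$ and $\Phi\theta_y(x)>a$. Finitely many open sets $\{\theta_{y_i}<f\}$ cover $S$, so $\min_i\theta_{y_i}\le f$ on $M$. Linearity gives $\Phi f(x)\ge\min_i\Phi\theta_{y_i}(x)>a$.

A general $f$ is the limit of the signals $f_j\ge f$ defined by $e^{-f_j}=(e^{-f}-1/j)_+$. Hence $\Phi f=\lim\Phi f_j\ge k\boxminus f$.

Conversely, let $k\not\equiv\infty$ be inf-compact and $K$-invariant; the case $k\equiv\infty$ is trivial. The map $e^{-f}\mapsto e^{-k\boxminus f}$ is equivariant and Lipschitz in the supremum norm. Since $\mathcal T_ge^{-f}\to e^{-f}$ uniformly as $g\to e$, the function $k\boxminus f$ is continuous. If $C\subseteq G$ is compact and $Co\supseteq\{f\le a-\min k\}$, then

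$$
\{k\boxminus f<a\}\subseteq C\cdot\{k\le a-\min f\}.
$$

So $k\boxminus f\in\mathcal C$. Linearity is clear.

Finally, for an increasing sequence of inf-compact functions, the minima increase to the minimum of the limit. This follows by intersecting sublevel sets. Choose $\theta\in\mathcal C$ with $\theta(o)=0$ and $\theta>0$ elsewhere. Applying this observation twice gives

$$
k\boxminus(j\theta)\uparrow k,\qquad k'\boxminus\big(k\boxminus(j\theta)\big)\uparrow k'\boxminus k\qquad(j\to\infty).
$$

These limits prove uniqueness and the composition rule. ∎

Under Axioms 1–3 we therefore have kernels $k_t$. We abbreviate $k_t(go)$ to $k_t(g)$. This is a lower semicontinuous function on $G$, invariant under $K$ on both sides, and

$$
k_{s+t}(g)=\min_{g_1g_2=g}\big[k_s(g_1)+k_t(g_2)\big].\tag{3}
$$

The minimum is attained by inf-compactness on $M$.

**Lemma 3 (Concentration).** *Under Axioms 1–3, Axiom 4 holds if and only if $\min k_t=\eta t$ for some $\eta\in\mathbb R$ and*

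$$
\lim_{t\downarrow0}\ \inf_{M\setminus W}k_t=\infty\quad\text{for every neighbourhood }W\text{ of }o.\tag{4}
$$

*Proof.* Assume Axiom 4. We have $\min\Phi_tf=\min k_t+\min f$. So $\min k_t$ is additive in $t$ and tends to $0$ with $t$, which makes it linear. Choose $\theta\in\mathcal C$ with $\theta(o)=0$ and $\theta=\infty$ outside $W$. Then $k_t\ge\Phi_t\theta$ gives (4).

For the converse, subtract $\eta t$ so that $\min k_t=0$. By (4) we can choose

$$
z_t\in G\quad\text{with}\quad k_t(z_t)=0,\qquad z_t\to e\quad(t\downarrow0).\tag{5}
$$

The operators are nonexpansive on the functions $F=e^{-f}$. We may thus assume that $F$ is supported in $Co$, with $C\subseteq G$ compact. Given $\epsilon>0$, choose $W$ such that $|F(gy)-F(go)|\le\epsilon$ for $g\in C$ and $y\in W$. Distinguishing whether $g^{-1}x\in W$ gives

$$
e^{-\Phi_tf(x)}=\sup_{g\in C}e^{-k_t(g^{-1}x)}F(go)\le F(x)+\epsilon
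$$

for all $x$ and all small $t$.

A matching lower bound is needed only on $Co$. There we have $e^{-\Phi_tf(go)}\ge F(gz_t^{-1}o)$, which tends to $F(go)$ uniformly in $g\in C$. ∎

### 5.2 Towards the Lie Algebra

In Lemmas 4–6, $\Phi_t$ is a tropical scale-space normalized by $\min k_t=0$. For $h>0$ and $v\in\mathfrak g$, put

$$
\ell_h(v)=\frac{k_h(\exp hv)}{h},\qquad \ell(v)=\sup_{h>0}\ell_h(v),\qquad D_h=\{v\in\mathfrak m:|hv|\le r\}.
$$

The first step turns the qualitative statement (4) into a bound that is uniform in $h$.

**Lemma 4 (Uniform Superlinearity).** *For every $a>0$ there is $b(a)>0$ such that*

$$
\ell_h(v)\ge a|v|-b(a)\qquad(h>0,\ v\in D_h).
$$

*Proof.* By (4), there is $\tau>0$ such that $k_s(\exp Y)\ge2ra$ whenever $0<s\le\tau$, $Y\in\mathfrak m$ and $r\le|Y|\le2r$. For nonzero $v\in D_h$, choose an integer $N$ with $r\le Nh|v|\le2r$.

If $Nh\le\tau$, then (3) gives

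$$
2ra\le k_{Nh}(\exp Nhv)\le Nh\,\ell_h(v),
$$

so $\ell_h(v)\ge a|v|$. If $Nh>\tau$, then $|v|<2r/\tau$. Since $\ell_h\ge0$, the constant $b(a)=2ra/\tau$ works in all cases. ∎

**Lemma 5 (Hamiltonian).** *The function $\ell$ descends to a $K$-invariant, lower semicontinuous, convex function on $T_oM$. Its conjugate $H=\ell^*$ is a Hamiltonian. Moreover,*

$$
H_h(p):=\max_{v\in D_h}\big[\langle p,v\rangle-\ell_h(v)\big]\longrightarrow H(p)\qquad(h\downarrow0),
$$

*and for small $h$ the functions $H_h$ are uniformly bounded on bounded sets.*

*Proof.* Lower semicontinuity and $\operatorname{Ad}(K)$-invariance are inherited from the $\ell_h$. For $0<\lambda<1$, equation (3) gives

$$
k_t\Big(\big[\exp(t\lambda v/N)\exp(t(1-\lambda)w/N)\big]^N\Big)\le t\lambda\ell(v)+t(1-\lambda)\ell(w).
$$

Letting $N\to\infty$, the Lie product formula and lower semicontinuity show that $\ell$ is convex.

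If $w\in\mathfrak k$, right $K$-invariance gives in the same way $k_t([\exp(tv/N)\exp(tw/N)]^N)\le t\ell(v)$. Hence $\ell(v+w)\le\ell(v)$, and using $-w$ gives equality. So $\ell$ descends to $\mathfrak g/\mathfrak k$.

For small $h$, (5) provides a zero of $\ell_h$ in $D_h$. Its norm is at most $b(1)$ by Lemma 4. Consequently

$$
-a\,b(1)\le H_h(p)\le b(a)\qquad(|p|\le a).\tag{6}
$$

Lemma 4, applied with $a+1$, now shows that every maximizer defining $H_h(p)$ has norm at most $a\,b(1)+b(a+1)$.

Since $\ell_h\le\ell$ and the sets $D_h$ exhaust $\mathfrak m$, we have $\liminf H_h(p)\ge H(p)$. For the opposite bound, take $h_j\downarrow0$ realizing the upper limit, with maximizers $v_j$ converging to some $v$. Fix $t>0$ and write $t=N_jh_j+s_j$, with $N_j$ an integer and $0<s_j\le h_j$. By (3) and (5),

$$
k_t\big(\exp(N_jh_jv_j)\,z_{s_j}\big)\le N_jh_j\,\ell_{h_j}(v_j)\le t\,\ell_{h_j}(v_j).
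$$

The argument on the left tends to $\exp tv$. Thus $\ell_t(v)\le\liminf\ell_{h_j}(v_j)$ for every $t$. Taking the supremum over $t$ gives

$$
\limsup_{h\downarrow0}H_h(p)\le\langle p,v\rangle-\ell(v)\le H(p).
$$

Finally, $H$ is finite by (6). ∎

By Fenchel–Moreau duality $\ell=H^*$, so $\ell$ is the Lagrangian of $H$.

**Lemma 6 (Kernel Equals Action).** *For all $t>0$ we have $k_t=A_t^H$.*

*Proof.* **The inequality $k_t\le A_t^H$.** Let $u\in L^1([0,t],\mathfrak g)$. Replace $u$ by its averages on $N$ equal subintervals, obtaining $u_N$. By (3) and Jensen's inequality,

$$
k_t(E(u_N))\le\int_0^t\ell(u_N)\le\int_0^t\ell(u).
$$

Since $u_N\to u$ in $L^1$, (C1) and lower semicontinuity give $k_t(E(u))\le\int\ell(u)$. Now apply (C2).

**The inequality $A_t^H\le k_t$.** Suppose that $c=k_t(x)$ is finite, and put $h=t/N$. By (3) we can write

$$
x=g_1\cdots g_No,\qquad\sum_{i=1}^Nk_h(g_i)=c.
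$$

Every summand is at most $c$. For large $N$, (4) gives $\{k_h\le c\}\subseteq\exp(hD_h)o$. Starting with $q_0=e$, we can therefore choose successively $v_i\in D_h$ and $q_i\in K$ with

$$
q_{i-1}g_i=\exp(hv_i)\,q_i.
$$

By two-sided $K$-invariance, $h\ell_h(v_i)=k_h(g_i)$. The step function $u_N$ with values $v_1,\dots,v_N$ thus satisfies

$$
E(u_N)o=x,\qquad\int_0^t\ell_h(u_N)=c.
$$

For every measurable $I\subseteq[0,t]$ and every $a>0$, Lemma 4 and $\ell_h\ge0$ give

$$
\int_I|u_N|\le\frac{c+b(a)|I|}{a}.
$$

The sequence is therefore uniformly integrable. By the Dunford–Pettis theorem a subsequence converges weakly in $L^1$ to some $u$. By (C1), $E(u)o=x$.

For any bounded measurable $p:[0,t]\to\mathfrak m^*$, the definition of $H_h$ gives $\int[\langle p,u_N\rangle-H_h(p)]\le c$. Weak convergence, Lemma 5 and dominated convergence yield

$$
\int_0^t\big[\langle p,u\rangle-H(p)\big]\le c.
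$$

Take a dense sequence $(p_i)$ in $\mathfrak m^*$. Let $p(s)$ be the first of $p_1,\dots,p_j$ that maximizes the integrand at $s$. As $j\to\infty$, the integrand increases to $H^*(u)=\ell(u)$. Monotone convergence gives $A_t^H(x)\le\int\ell(u)\le c$. ∎

### 5.3 Explicit Form of the Reduced Kernel

**Theorem 1 (Classification on Homogeneous Spaces).** *Let $M=G/K$ be any homogeneous space and $R$ any admissible semifield. Every scale-space over $R$ is isomorphic to one of the following:*

*(a) an equivariant, strongly continuous semigroup of ordinary linear operators over $\mathbb C$, $\mathbb R$ or $\mathbb R_{\ge0}$;*

*(b) a Lax–Oleinik scale-space $\Phi^H$ over $T$.*

*The map $H\mapsto\Phi^H$ is a bijection from the $K$-invariant convex functions $T_o^*M\to\mathbb R$ onto the scale-spaces over $T$. The kernel and the Hamiltonian determine each other by*

$$
k_t=A_t^H,\qquad H^*(v)=\sup_{h>0}\frac{k_h(\exp(hv)o)}{h}.\tag{7}
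$$

*For every $f_0\in\mathcal C$, the function $f(x,t)=\Phi_t^Hf_0(x)$ is a viscosity solution of*

$$
\partial_tf+H(df)=0
$$

*on the open subset of $M\times(0,\infty)$ where it is finite.*

*Proof.* By Proposition 1, either (a) holds or we may take $R=T$. In the latter case, Lemmas 2–6 give $\Phi_t-\eta t=\Phi_t^{H_0}$ for a Hamiltonian $H_0$. Hence $\Phi=\Phi^{H_0-\eta}$.

**Every Hamiltonian occurs.** Let $H$ be given and put $\ell=H^*$. On $L^1([0,t],\mathfrak m)$, the functional $u\mapsto\int\ell(u)$ is convex and, by Fatou's lemma, lower semicontinuous. Its sublevel sets are thus weakly closed. By (2) they are uniformly integrable, so they are weakly sequentially compact.

It follows from (C1) and (C2) that $A_t^H$ is inf-compact and that its finite values are attained by curves. It is $K$-invariant, and concatenation of curves gives (3). Lemma 2 now yields Axioms 1–3.

Constant controls show that $\min A_t^H=t\min\ell$. Given a neighbourhood $W$ of $o$, there is $\delta>0$ such that $E(u)o\notin W$ forces $\|u\|_1\ge\delta$. By (2),

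$$
\inf_{M\setminus W}A_t^H\ge a\delta-t\max_{|p|\le a}H(p)\qquad\text{for every }a>0.
$$

This proves (4), and Lemma 3 gives Axiom 4.

**The Hamiltonian is unique.** Fix $v\in\mathfrak m$, and let $\lambda$ be the supremum in (7) for $k_h=A_h^H$. The constant control $v$ gives $\lambda\le\ell(v)$.

If $\lambda<\infty$, choose $\mathfrak m$-valued controls $u_h$ on $[0,h]$ that reach $\exp(hv)o$ with action at most $\lambda h$. By (2), $\|u_h\|_1=O(h)$, so $g_{u_h}$ stays within $O(h)$ of $e$. In the chart of Section 4, the velocity of $g_{u_h}o$ is therefore $u_h+O(h|u_h|)$. Integrating gives

$$
\frac1h\int_0^hu_h=v+O(h).
$$

Jensen's inequality and lower semicontinuity imply $\ell(v)\le\lambda$. This proves (7), and hence injectivity.

**The equation holds.** The axioms and the Lipschitz bound in Lemma 2 make $t\mapsto f(\cdot,t)$ continuous in $\mathcal C$, so $f$ is jointly continuous. We use the standard dynamic programming argument. Let $\phi$ be smooth, let $x=go$, and suppose that $f(x,t)<\infty$.

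If $f-\phi$ has a local maximum at $(x,t)$, then for each $v$ and small $h$,

$$
\phi(x,t)-\phi\big(g\exp(-hv)o,\,t-h\big)\le h\ell(v).
$$

Divide by $h$, let $h\downarrow0$, and take the supremum over $v$. This gives $\partial_t\phi+H(d\phi)\le0$ at $(x,t)$.

If $f-\phi$ has a local minimum there, take a curve $\gamma$ ending at $x$ with $f(x,t)=f_0(\gamma(0))+\int_0^t\ell(\dot\gamma)$. It exists because $f_0$ is inf-compact and least actions are attained. For small $h$,

$$
\phi(x,t)-\phi(\gamma(t-h),t-h)\ge\int_{t-h}^t\ell(\dot\gamma).
$$

Fenchel's inequality gives $\int_{t-h}^t[\partial_t\phi+H(d\phi)]\ge0$ along $\gamma$. Dividing by $h$ and letting $h\downarrow0$ gives $\partial_t\phi+H(d\phi)\ge0$ at $(x,t)$. ∎

*Remark 1.* Over $\mathbb R_{\ge0}$, case (a) consists of invariant Feller semigroups multiplied by a factor $e^{ct}$. For compact $K$, Hunt's theorem [5] describes their generators by a drift, a diffusion and a jump measure. Theorem 1 shows that the tropical case has no jump term.

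*Remark 2.* Continuity at $t=0$ cannot be omitted from Theorem 1. On $\mathbb R^n$, the kernels $k_t(x)=\sqrt{\|x\|}$, $t>0$, satisfy Axioms 1–3 but violate (4).

### 5.4 Scaling Equivariance

With the scaling axiom, continuity in time is no longer needed. Call a family *trivial* if $\Phi_t$ is the identity for all $t>0$, or the zero map for all $t>0$. For $\alpha>1$, define $\beta$ by $1/\alpha+1/\beta=1$.

**Theorem 2 (Euclidean Classification).** *Let $M=\mathbb R^n$ and $G=\mathbb R^n\rtimes O(n)$, with $n\ge1$. Up to isomorphism and a positive rescaling of time, the nontrivial families over admissible semifields that satisfy Axioms 1–3 and 5 are exactly the convolutions with the following kernels. Here $\hat k_t$ is the ordinary Fourier transform.*

| Semifield | Scaling power | Kernel |
|---|---|---|
| $\mathbb C$ | $\alpha>0$ | $\hat k_t(\omega)=e^{-(1+i\sigma)t\lVert\omega\rVert^\alpha}$, with $\sigma\in\mathbb R$ |
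| $\mathbb R$ | $\alpha>0$ | $\hat k_t(\omega)=e^{-t\lVert\omega\rVert^\alpha}$ |
| $\mathbb R_{\ge0}$ | $0<\alpha\le2$ | $\hat k_t(\omega)=e^{-t\lVert\omega\rVert^\alpha}$ |
| $T$ | $\alpha>1$ | $k_t(x)=\frac t\beta(\lVert x\rVert/t)^\beta$ |
| $T$ | $\alpha=1$ | $k_t(x)=0$ if $\lVert x\rVert\le t$, and $\infty$ otherwise |

*Proof.* We go through the semifields of Proposition 1.

**Tropical case.** Lemma 2 and Axiom 5 give $k_t(x)=k_1(t^{-1/\alpha}x)$, with $k_1\not\equiv\infty$. Thus $\min k_t$ is finite, constant and additive, so it is zero. Inf-compactness of $k_1$ gives (4). By Lemma 3, Theorem 1 applies.

Jensen's inequality gives $A_t^H(x)=t\ell(x/t)$, whose conjugate is $tH$. Axiom 5 is therefore equivalent to $tH(p)=H(t^{1/\alpha}p)$. A radial function with this property has the form $c\|p\|^\alpha$. It is convex and nonzero exactly when $c>0$ and $\alpha\ge1$. Rescaling time so that $c=1/\alpha$ gives the last two rows, in both directions.

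**Linear cases.** Over $\mathbb R_{\ge0}$, extend $\Phi_t$ by differences to a positive operator on real signals. In all three cases, the Riesz representation theorem shows that $\Phi_t$ is convolution with a finite $O(n)$-invariant measure $k_t$. This measure is complex, real or positive, respectively.

We now follow the Fourier argument of [1, 3]. Scaling gives $\hat k_t(\omega)=\psi(t\|\omega\|^\alpha)$, with $\psi$ bounded and continuous on $[0,\infty)$. Axiom 2 gives $\psi(s+t)=\psi(s)\psi(t)$. For a nontrivial family, it follows that $\psi(t)=e^{-ct}$ with $c\neq0$ and $\operatorname{Re}c\ge0$.

The Beurling–Helson theorem [23] states that a continuous $\varphi:\mathbb R\to\mathbb R$ is affine if the functions $e^{im\varphi}$, $m\in\mathbb Z$, are Fourier transforms of measures of uniformly bounded total variation. The $k_t$ are dilates of one measure, so they have equal total variation. If $c$ were imaginary, their one-dimensional marginals and the reflected conjugates of these would force $|\omega|^\alpha$ to be affine on $\mathbb R$. Hence $\operatorname{Re}c>0$.

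If $k_t$ is real, then $c$ is real because $k_t$ is even. If $k_t$ is positive and $\alpha>2$, Fatou's lemma gives

$$
\frac12\int x_1^2\,dk_1\le\liminf_{\rho\downarrow0}\int\frac{1-\cos\rho x_1}{\rho^2}\,dk_1=\lim_{\rho\downarrow0}\frac{1-e^{-c\rho^\alpha}}{\rho^2}=0.
$$

This forces $c=0$, a contradiction.

Conversely, the kernels in the first three rows are integrable by Appendix B, and their transforms show that the axioms hold. Those in the third row are the isotropic stable probability densities [24], so they are nonnegative. ∎

For the integrals and transforms specified in [1], an allowed kernel is, after a pointwise isomorphism, either integrable or inf-compact. Its convolution operators act continuously on $\mathcal C$. The identities in Axioms 1–3 and 5 extend to $\mathcal C$ from compactly supported signals by density. The case $n=2$ of Theorem 2 thus recovers [1, Theorem 1] for these choices.

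Most homogeneous spaces have no spatial scalings. We can instead use the automorphisms $a\mapsto\lambda a$ of $T$, and require

$$
\Phi_t(\lambda f)=\lambda\,\Phi_{\lambda^{\alpha-1}t}f\qquad(\lambda>0).\tag{8}
$$

**Corollary 1 (Distance Kernels).** *Let $\alpha>1$. On any homogeneous space, the tropical scale-spaces satisfying (8) correspond bijectively to the compact, convex, $K$-invariant sets $B\subseteq T_oM$ containing $0$. The correspondence is*

$$
H(p)=\frac1\alpha\Big(\max_{v\in B}\langle p,v\rangle\Big)^\alpha,\qquad k_t(x)=\frac t\beta\Big(\frac{d_B(x)}t\Big)^\beta .
$$

*Here $d_B(x)\in[0,\infty]$ is the infimum of $\int\|\dot\gamma\|_B$ over curves from $o$ to $x$, and $\|\cdot\|_B$ is the invariant extension of the gauge of $B$.*

*Proof.* By (7), the family $f\mapsto\lambda^{-1}\Phi_t(\lambda f)$ has Hamiltonian $H(\lambda p)/\lambda$, and $\Phi_{ct}$ has Hamiltonian $cH$. By Theorem 1, (8) therefore holds exactly when $H$ is positively $\alpha$-homogeneous.

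The finite convex functions with this homogeneity are precisely those displayed, and their conjugates are $\|v\|_B^\beta/\beta$ [25, Corollary 15.3.1]. Invariance of $H$ is equivalent to invariance of $B$. Jensen's inequality bounds the action below by the stated kernel. Reparametrizing curves to constant $B$-speed gives equality. ∎

On Euclidean, spherical and hyperbolic spaces with their isometry groups, $B$ must be a centred ball. The one-parameter tropical family of [1] thus persists on all of them. In contrast, spatial scalings and rotations do not always force uniqueness.

**Corollary 2 (Heisenberg Group).** *Let $M$ be the three-dimensional Heisenberg group and $G=M\rtimes O(2)$. Interpret Axiom 5 using the dilations $\delta_s(x,z)=(sx,s^2z)$, where $x\in\mathbb R^2$ and $z\in\mathbb R$. Up to rescaling time, the number of nontrivial tropical scale-spaces with scaling power $\alpha$ is zero for $\alpha<1$, one for $1\le\alpha<2$, and infinite for $\alpha\ge2$.*

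*Proof.* Conjugation by $\delta_s$ replaces $H$ by $H\circ\delta_s^*$. By Theorem 1, Axiom 5 is equivalent to

$$
H(sp,s^2\zeta)=s^\alpha H(p,\zeta).
$$

If $\alpha<2$, the convex function $H(0,\cdot)$ grows sublinearly in both directions and is therefore constant. A finite convex function that is constant on a line is constant on each parallel line. Hence $H=c\|p\|^\alpha$, which settles the first two cases.

If $\alpha\ge2$, every function $\max(\|p\|^\alpha,c|\zeta|^{\alpha/2})$ with $c\ge0$ is a Hamiltonian with the required homogeneity. No two of these are proportional. ∎

## 6 Architecture

The classification shows where new PDE sublayers can be found. Changing the admissible semifield only places a linear or tropical sublayer between a pointwise map and its inverse. The root and logarithmic sublayers of [1] are instances of this.

There is much more freedom in the Hamiltonian. On $\mathbb M_2=SE(2)$ the stabilizer is trivial, so every convex function $\mathbb R^3\to\mathbb R$ defines an equivariant tropical sublayer, and the axioms allow no others. Under (8), the trainable object is a compact convex set containing the origin. The Riemannian sublayers of [2] correspond to centred ellipsoids. Asymmetric, polyhedral and lower-dimensional sets satisfy the same axioms.

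## 7 Conclusion

On every homogeneous space, a semifield scale-space is isomorphic to an ordinary linear evolution or to a convex Hamilton–Jacobi evolution. In the second case, one convex function on one cotangent space determines it, and every invariant choice occurs. On Euclidean space, isotropy and scaling reduce all possibilities to the five rows of Theorem 2.

### Further Research

For signed and complex signals on general homogeneous spaces, Theorem 1 reduces the problem to linear semigroup theory but does not list the generators. We have also run no experiments, so it remains to be tested whether non-Riemannian Hamiltonians improve the accuracy of PDE-G-CNNs.

## Appendix A: Controls

Give $G$ the left-invariant Riemannian metric defined by the inner product on $\mathfrak g$. This metric is complete, and $g_u$ has speed $|u|$. Hence $g_u$ exists on all of $[0,t]$.

*Proof of (C1).* A weakly convergent sequence in $L^1$ is bounded and uniformly integrable. The curves $g_{u_j}$ are therefore equicontinuous and stay in a compact set. Consider any uniformly convergent subsequence. In local coordinates, the integral equations have the form

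$$
g_{u_j}(s_2)-g_{u_j}(s_1)=\int_{s_1}^{s_2}X(g_{u_j})\,u_j
$$

with a smooth matrix function $X$. Uniform convergence of $X(g_{u_j})$ and weak convergence of $u_j$ let us pass to the limit. By uniqueness for the differential equation, the limit is $g_u$. The Arzelà–Ascoli theorem then gives convergence of the whole sequence. ∎

*Proof of (C2).* Local sections of $G\to M$ give an absolutely continuous lift $g_u$ of a curve $\gamma$. For a curve $q$ in $K$, the lift $g_uq$ has control

$$
\tilde u=\operatorname{Ad}(q^{-1})u+q^{-1}\dot q.
$$

Let $\pi$ be the projection onto $\mathfrak k$ along $\mathfrak m$. Solve the Carathéodory equation $q^{-1}\dot q=-\pi\operatorname{Ad}(q^{-1})u$ with $q(0)=e$. On its maximal interval, $\tilde u$ takes values in $\mathfrak m$ and $\ell(\tilde u)=\ell(\dot\gamma)$.

If the action is finite, (2) makes $\tilde u$ integrable on this interval. By completeness $g_uq$, and hence $q$, has a limit at its right endpoint. The limit of $q$ lies in the closed subgroup $K$, so the solution extends to all of $[0,t]$. ∎

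## Appendix B: Integrability of the Linear Kernels

**Lemma 7.** *If $\alpha>0$ and $\operatorname{Re}c>0$, then $e^{-c\|\omega\|^\alpha}$ is the Fourier transform of a function in $L^1(\mathbb R^n)$.*

*Proof.* Take $\chi\in C_c^\infty(\mathbb R^n)$ equal to $1$ near $0$. Then

$$
e^{-c\|\omega\|^\alpha}=\Big[\chi(\omega)+(1-\chi(\omega))e^{-c\|\omega\|^\alpha}\Big]+\sum_{j\ge0}\phi_j(2^j\omega),
$$

where

$$
\phi_j(\omega)=\big(\chi(\omega)-\chi(2\omega)\big)\big(e^{-c2^{-j\alpha}\|\omega\|^\alpha}-1\big).
$$

The term in square brackets is a Schwartz function. The $\phi_j$ are supported in a fixed annulus, and their derivatives of order at most $2n$ are $O(2^{-j\alpha})$. Integration by parts bounds their inverse transforms by $C2^{-j\alpha}(1+\|x\|^2)^{-n}$. Dilation in $\omega$ preserves the $L^1$ norm of the inverse transform, so the series of inverse transforms converges in $L^1$. ∎
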